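# Classifying the Weights for Quartet Neighbor Joining under the Coalescent Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreidl's quartet neighbor joining estimates a species tree by repeatedly joining the pair of taxa with the largest sum of logarithmic quartet weights. We ask which other weights always select a cherry, and we classify them. The decisive condition is an inequality between three edge lengths, and the classification contains the cherry picking theorems for neighbor joining, ADDTREE and quartet-NJ. A continuous function of the quartet frequency can pick cherries only if it is constant above $1/3$ or diverges at least logarithmically at $1$. Every continuous, strictly increasing weight on $[0,1]$, including Kreidl's for any fixed perturbation $\epsilon>0$, is statistically consistent up to 13 taxa and inconsistent from 14 taxa on. Among continuous monotone weights that pick cherries, the constant kind needs $O(\log n)$ genes on trees with at most $n$ taxa and unit edge lengths. The divergent kind needs exponentially many.

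**Contents.** 1 Introduction. 2 Quartets and their weights. 3 A general cherry picking theorem. 4 Consistency of the neighbor joining algorithms. 5 Application to a tree on fourteen taxa.

## 1 Introduction

Gene trees from different loci often disagree with the species tree. Under the multispecies coalescent, however, the probabilities of their quartets determine its unrooted topology (Allman, Degnan and Rhodes [1]). Kreidl [5] turned this into an agglomerative algorithm. His quartet-NJ gives a quartet of frequency $p$ the weight $-\log(\frac32(1-p))$ and joins the pair of taxa whose quartets have the largest total weight. The weight is infinite at $p=1$, so he replaces $1-p$ by $1-p+\epsilon$, and he leaves the choice of $\epsilon$ open.

There is a more basic question: why use a logarithm at all? One might expect any increasing function of $p$, such as $p$ itself, to single out a cherry. The closest earlier results are the following.

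(1) Several particular weights are known to work. The criterion of Saitou and Nei [9] and Studier and Keppler [13] is a sum of quartet weights which are linear in the edge lengths (Gascuel [4]). The ADDTREE method of Sattath and Tversky [10] and the method of Cho, Joe and Kim [3] use the weights $0$ and $1$.

(2) Bryant [2] proved that neighbor joining has essentially the only consistent, permutation equivariant selection criterion which is linear in the pairwise distances. His theorem does not cover nonlinear criteria or quartet frequencies.

(3) Mihaescu, Levy and Pachter [7] analysed neighbor joining as a quartet method. They showed that distances which resolve every quartet correctly suffice for it on up to seven taxa, but not on eight.

(4) Sayyari and Mirarab [11], Rhodes [8], and Yourdkhani and Rhodes [14] convert quartet data into distances and then apply a distance method. Infinite logarithms are a recognized difficulty there too [14, Remark 5.5]. These methods select pairs differently, and our negative results do not concern them.

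(5) Shekhar, Roch and Mirarab [12] showed that exact ASTRAL needs on the order of $g^{-2}\log n$ genes, for $n$ taxa and a small shortest edge length $g$. For classical neighbor joining on sequence data, Lacey and Chang [6] showed that polynomially many sites can be insufficient.

We determine all weights which pick cherries, assuming neither linearity nor monotonicity (Theorem 3). We know of no earlier classification of nonlinear weights. It shows that the expectation above is false, and that Kreidl's logarithm is extremal: above $1/3$ it is the smallest continuous cherry picking weight with its value and slope at $1/3$.

The analogue of Bryant's theorem takes an unexpected form. An equivariant cherry picking criterion which is linear in the quartet probabilities exists exactly when $n\le13$ or $n=15$ (Corollary 11). As for $\epsilon$, a fixed value makes quartet-NJ inconsistent, and letting it tend to zero with the number of genes makes the data requirement exponential. Cutting the weight off at frequency $1/3$ removes both defects.

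Section 2 fixes notation, and Section 3 proves the classification. Section 4 draws the consequences for consistency and for the number of genes. Section 5 works out an example in which quartet-NJ contradicts a split displayed by all of 10,000 gene trees.

## 2 Quartets and their weights

### 2.1 Quartet distributions

Let $T$ be a set of $n\ge4$ taxa. A *species tree* $S$ is an unrooted binary tree with leaf set $T$ and positive internal edge lengths, measured in coalescent units. The root may be placed anywhere, since we only use the distributions of individual quartets. Four taxa induce a quartet tree, and $d(ijkl)>0$ denotes the length of its internal path. A *cherry* is a pair of leaves with a common neighbor.

Let $P(ij,kl)$ be the probability that a gene tree, with one lineage per taxon, displays the quartet $(ij,kl)$.

**Lemma 1** (Allman, Degnan and Rhodes [1])**.** *Put $d=d(ijkl)$. Then $P(ij,kl)=1-\frac23e^{-d}$ if $S$ displays $(ij,kl)$, and $P(ij,kl)=\frac13e^{-d}$ otherwise.*

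We write $r(ij,kl)$ for the relative frequency of $(ij,kl)$ among $N$ independent gene trees.

### 2.2 Weightings and depths

**Definition 2.** A *weighting* is a pair of continuous functions $\psi,\chi:(0,\infty)\to\mathbb R$. The *weight* $w(ij,kl)$ is $\psi(d(ijkl))$ if $S$ displays $(ij,kl)$, and $\chi(d(ijkl))$ otherwise. Following [5], the *depth* of a pair is
$$f(i,j)=\sum_{\{k,l\}\subset T\setminus\{i,j\}}w(ij,kl).$$
The weighting *picks cherries on $S$* if every pair of maximal depth is a cherry of $S$. It *picks cherries* if it does so on every species tree.

Adding one constant to both functions changes nothing. Classical neighbor joining has $\psi(d)=2d$ and $\chi(d)=-d$. ADDTREE has $\psi=1$ and $\chi=0$.

A *transform* is a function $\varphi:(0,1)\to\mathbb R$ which is continuous except possibly at $1/3$. By Lemma 1, the weights $\varphi(P(ij,kl))$ form the weighting
$$\psi(d)=\varphi\big(1-\tfrac23e^{-d}\big),\qquad \chi(d)=\varphi\big(\tfrac13e^{-d}\big).\tag{2.1}$$
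Up to an additive constant, Kreidl's transforms are
$$\varphi_\epsilon(p)=\log\frac{2/3+\epsilon}{1-p+\epsilon},\qquad\epsilon\ge0.$$
For $\varphi_0$ we have $\psi(d)=d$ and $\chi<0$.

## 3 A general cherry picking theorem

### 3.1 The three-edge inequality

**Theorem 3** (Classification)**.** *A weighting picks cherries if and only if the following conditions hold.*

*(A) The function $\psi$ is nondecreasing, and $\psi(0):=\lim_{d\downarrow0}\psi(d)$ is finite.*

*(B) $\chi(z)<\psi(z)$ for all $z>0$.*

*(C) For all $x,y,z>0$,*
$$\psi(x)+\psi(y)+2\chi(z)\le\psi(x+y+z)+3\psi(0).$$

*Proof of necessity.* Trees on four taxa give (B).

For monotonicity fix $y,z>0$. Take a binary tree with $h+1$ leaves and all internal edges of length $\delta$. Give $h$ of its pendant edges length $y+z$ and put a cherry at the end of each. Give the last one length $y$ and put the subtree $((i,i'):z,\,j)$ at its end. The pair $\{i,j\}$ is not a cherry.

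Let $\delta\to0$. In the depth of $\{i,j\}$, and in that of any cherry, $2h^2+O(h)$ summands come from taxa $k,l$ on two different other arms. There are $O(h)$ remaining summands, and their lengths tend to $z$, $2y+z$ or $2y+2z$. So $f(i,j)$ tends to $2h^2\psi(y)+O(h)$, while the depth of each cherry tends to $2h^2\psi(y+z)+O(h)$. Some cherry is deeper than $\{i,j\}$, so $h\to\infty$ gives $\psi(y)\le\psi(y+z)$. In particular $\psi(0)$ exists in $[-\infty,\infty)$.

The other conditions come from the *dumbbell* in Figure 1. A tree of this shape on eight taxa appears in [7, Example 11].

```
                i           j
                |           |
   A -----------+-----------+----------- B
          x           z           y
```

*Figure 1: The dumbbell. Here $A$ and $B$ are rooted binary trees with $a\ge2$ and $b\ge2$ leaves, and all their internal edges have length $\delta$.*

Every cherry lies in $A$ or in $B$. As $\delta\to0$,
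$$f(i,j)\to\binom a2\psi(x)+\binom b2\psi(y)+ab\,\chi(z),\tag{3.1}$$
and the depth of any cherry in $A$ tends to
$$\binom b2\psi(x+y+z)+b\,\psi(x+z)+(b+1)\psi(x)+\left[\binom{a+b}2-\binom{b+2}2\right]\psi(0).\tag{3.2}$$
The formula for $B$ is symmetric. If $\psi(0)=-\infty$, then for $a=b=3$ and small $\delta$ the pair $\{i,j\}$ is deeper than every cherry. This proves (A). Finally put $a=b$, divide by $a^2/2$ and let $a\to\infty$. Comparing (3.1) with (3.2) gives (C). ∎

### 3.2 Sufficiency

Assume (A), (B) and (C), and normalize so that $\psi(0)=0$. For $z>0$ define
$$c(z)=\inf_{x,y\ge0}\big[\psi(x+y+z)-\psi(x)-\psi(y)\big].$$
By (C) we have $c\ge2\chi$, and by (A) the function $c$ is nondecreasing. It may take both signs. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

Fix a pair $\{i,j\}$ which is not a cherry. As in the classical proof and in [5], we decompose $S$ along the path from $i$ to $j$. Let $v_1,\dots,v_\rho$ be the internal vertices of this path, so that $\rho\ge2$, and let $z_{st}$ be the distance from $v_s$ to $v_t$. Let $T_s$ be the set of taxa hanging off the path at $v_s$. Put
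$$m_s=|T_s|,\qquad M_s=m_s+\dots+m_\rho,\qquad M_{\rho+1}=0.$$

We choose a cherry $C$ at the end near $i$. If $m_1=1$, let $C=\{i\}\cup T_1$ and $x=0$. Otherwise take the internal vertex of the subtree on $T_1$ which is farthest from $v_1$. Let $C$ be the cherry at this vertex, and let $x$ be its distance from $v_1$. Define $C'$ in the same way at the end near $j$.

For $\theta\ge0$ put
$$U(\theta)=\sum_{t>1:\ c(z_{1t})>\theta}m_t,\qquad V(\theta)=\sum_{s<\rho:\ c(z_{s\rho})>\theta}m_s.$$

**Lemma 4.** *If $m_1\le M_2$, then*
$$f(C)-f(i,j)\ge\frac12\int_0^\infty U\,(U+1-V)\,d\theta.$$
*If $U$ vanishes identically, the inequality is strict.*

*Proof.* Put $\alpha=\psi(x)$, $c_s=c(z_{1s})$ and $y_{kl}=d(ijkl)$. The quartet $(ij,kl)$ is displayed exactly when $k,l$ lie in the same $T_s$. For $k,l\in T_1$ we have $y_{kl}\le x$. For $k\in T_s$ and $l\in T_t$ with $s<t$, the weight is $\chi(z_{st})$.

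All summands of $f(C)$ are nonnegative. Keeping only those with $k,l\in T_2\cup\dots\cup T_\rho\cup\{j\}$, we obtain
$$\begin{aligned}f(C)-f(i,j)\ge{}&\sum_{s\ge2}\ \sum_{\{k,l\}\subset T_s}\big[\psi(x+z_{1s}+y_{kl})-\psi(y_{kl})\big]\\&+\sum_{s\ge2}m_s(M_{s+1}+1)\,\psi(x+z_{1s})-\binom{m_1}2\alpha-\sum_{s<t}m_sm_t\,\chi(z_{st}).\end{aligned}\tag{3.3}$$
The monotonicity of $\psi$ and the properties of $c$ give
$$\begin{aligned}\psi(x+z_{1s}+y)-\psi(y)&\ge(\alpha+c_s)^+=c_s^++(\alpha-c_s^-)^+,\\ \psi(x+z_{1s})&\ge c_s^++\alpha,\\ -\chi(z_{st})&\ge\tfrac12c(z_{st})^--\tfrac12c(z_{st})^+.\end{aligned}$$
Insert these bounds in (3.3) and drop the terms $c(z_{st})^-$ with $s>1$. With
$$e_s=\binom{m_s}2+m_s(M_{s+1}+1)=\binom{M_s+1}2-\binom{M_{s+1}+1}2,$$
the result is $f(C)-f(i,j)\ge G-H+E$, where
$$G=\sum_{s\ge2}e_sc_s^+,\qquad H=\frac12\sum_{s<t}m_sm_t\,c(z_{st})^+,$$
$$E=\sum_{s\ge2}\left[\binom{m_s}2(\alpha-c_s^-)^++\frac{m_1m_s}2c_s^-+m_s(M_{s+1}+1)\alpha\right]-\binom{m_1}2\alpha.$$

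*The term $G$.* The indices $s$ with $c_s>\theta$ form a final segment, over which the $e_s$ sum to $\binom{U(\theta)+1}2$. Hence $G=\frac12\int U(U+1)\,d\theta$.

*The term $H$.* If $s<t$ and $c(z_{st})>\theta$, then also $c(z_{1t})>\theta$ and $c(z_{s\rho})>\theta$. Hence $H\le\frac12\int UV\,d\theta$.

*The term $E$.* Since $(\alpha-c_s^-)^++c_s^-\ge\alpha$, we have $E\ge\alpha\big(K-\binom{m_1}2\big)$, where
$$K=\sum_{s\ge2}\Big[\tfrac12m_s\min(m_s-1,m_1)+m_s(M_{s+1}+1)\Big].$$
If some $m_s>m_1$, that summand alone exceeds $\binom{m_1}2$. Otherwise $K=\sum_{s\ge2}e_s=\binom{M_2+1}2>\binom{m_1}2$. Thus $E\ge0$, which proves the inequality. Moreover $E>0$ if $\alpha>0$.

It remains to prove strictness when $U\equiv0$ and $\alpha=0$. Then $c(z_{1\rho})\le0$, so all $\chi(z_{st})\le0$. Every term on the right of (3.3) is now nonnegative, and their sum is at least $\psi(z_{1\rho})-\chi(z_{1\rho})$. This is positive by (B). ∎

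*Proof of sufficiency in Theorem 3.* We show that $C$ or $C'$ is strictly deeper than $\{i,j\}$. By symmetry assume $m_1\le m_\rho$, so that Lemma 4 applies to $C$. If $U\equiv0$ we are done. Otherwise $U$ is positive on an interval.

Suppose first that $m_\rho>m_1+\dots+m_{\rho-1}$. Wherever $U>0$ we have $U\ge m_\rho>V$, so the integral in Lemma 4 is positive.

In the remaining case Lemma 4 also applies to $C'$, with $U$ and $V$ interchanged. Adding the two inequalities gives
$$f(C)+f(C')-2f(i,j)\ge\frac12\int_0^\infty\big[(U-V)^2+U+V\big]\,d\theta>0.\qquad∎$$

### 3.3 Why the logarithm is needed

The weightings of neighbor joining, ADDTREE and $\varphi_0$ visibly satisfy (A), (B) and (C). For weights which are continuous at the star tree, condition (C) splits in two.

**Corollary 5.** *Suppose that $\psi(d)$ and $\chi(d)$ tend to $0$ as $d\to0$. Then the weighting picks cherries if and only if*
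$$\psi\ge0,\qquad\psi(x+y)\ge\psi(x)+\psi(y)\ \text{ for all }x,y>0,\qquad2\chi\le\psi,\qquad\chi<\psi.$$

*Proof.* For necessity let $z\to0$ in (C), and separately let $x,y\to0$. Conversely, a nonnegative superadditive function is nondecreasing, and
$$\psi(x)+\psi(y)+2\chi(z)\le\psi(x)+\psi(y)+\psi(z)\le\psi(x+y+z).\qquad∎$$

So false quartets need not be penalized, and may even receive half the weight of true ones. What matters is that the weight of true quartets does not level off.

Call a continuous transform *flat* if it vanishes on $[\frac13,1)$ and is negative on $(0,\frac13)$. Flat transforms pick cherries. An example is
$$\varphi_\flat(p)=\min(p-\tfrac13,0).$$

**Corollary 6.** *Let $\varphi$ be a continuous transform with $\varphi(\frac13)=0$ which picks cherries. Either $\varphi$ is flat, or there is $\kappa>0$ with $\varphi(p)\ge\kappa\varphi_0(p)$ for all $p$ near $1$. If $\varphi$ has the same right derivative at $\frac13$ as $\varphi_0$, then $\varphi\ge\varphi_0$ on $[\frac13,1)$.*

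*Proof.* For $p\ge\frac13$ we have $\varphi(p)=\psi(\varphi_0(p))$. If $\psi\equiv0$, then $\varphi$ is flat by (B). If $\psi(t)>0$ for some $t$, superadditivity gives $\psi(d)\ge\lfloor d/t\rfloor\psi(t)$. If $\psi'(0)=1$, then $\psi(d)\ge h\,\psi(d/h)\to d$ as the integer $h$ grows. ∎

A bounded weight can compensate by jumping at $1/3$, and Theorem 3 gives the exact size of the jump required.

**Corollary 7.** *Let $\varphi$ be a bounded nondecreasing transform with jump $J=\varphi(\frac13+)-\varphi(\frac13-)>0$, and put $R=\varphi(1-)-\varphi(\frac13+)$. Then $\varphi$ picks cherries if and only if $R\le2J$.*

*Proof.* Conditions (A) and (B) hold. Normalize $\psi(0)=0$. Then
$$\psi(x)+\psi(y)-\psi(x+y+z)+2\chi(z)\le R-2J,$$
and this bound is approached as $x,y\to\infty$ and $z\to0$. ∎

For example, summing only those quartet probabilities which exceed $1/3$ gives $J=\frac13$ and $R=\frac23$. This rule picks cherries, and it lies exactly on the boundary.

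## 4 Consistency of the neighbor joining algorithms

### 4.1 The algorithm for a general weight

The following is the algorithm of [5] with $\varphi_\epsilon$ replaced by an arbitrary function.

**Algorithm 8** ($\varphi$-NJ)**.**

**Input:** The quartet frequencies $r$ and a function $\varphi:[0,1]\to\mathbb R$.

**Output:** An unrooted binary tree on $T$.

**Step 1.** If three taxa remain, join them to a common vertex and stop.

**Step 2.** Choose any pair $\{i,j\}$ which maximizes $\tilde f(i,j)=\sum_{\{k,l\}}\varphi(r(ij,kl))$. Join $i$ and $j$ to a new vertex $u$, which replaces them as a taxon.

**Step 3.** Put $r(uk,lm)=\frac12\big(r(ik,lm)+r(jk,lm)\big)$ and return to Step 1.

**Lemma 9.** *Suppose that $\varphi$ restricts to a transform. If it picks cherries on all trees with at most $n$ taxa, then $\varphi$-NJ is statistically consistent on these trees. If some non-cherry of $S$ is strictly deeper than every cherry, then the probability that $\varphi$-NJ returns $S$ tends to $0$ as $N\to\infty$.*

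*Proof.* We argue as in [5]. Almost surely $r\to P$, and hence $\tilde f\to f$. After a cherry is joined, the averaged frequencies converge to the probabilities of the tree with one leaf of that cherry deleted. The first claim follows by induction. The second holds because the first pair joined is a cherry of the output. ∎

### 4.2 Bounded weights fail from fourteen taxa on

**Theorem 10.** *Let $\varphi:[0,1]\to\mathbb R$ be continuous and strictly increasing, for instance $\varphi(p)=p$ or $\varphi=\varphi_\epsilon$ with $\epsilon>0$.*

*(a) It picks cherries on all trees with $n$ taxa if and only if $n\le13$ or $n=15$.*

*(b) The algorithm $\varphi$-NJ is statistically consistent on all trees with $n$ taxa if and only if $n\le13$.*

*Proof.* Normalize $\varphi(\frac13)=0$ and put $R=\varphi(1)>0$. Then $\psi$ increases from $0$ to $R$, and $\chi<0$.

(a) Let $\{i,j\}$ be a non-cherry. Use the notation of Section 3.2, with $m_1\le m_\rho$, and put $b=M_2=n-2-m_1\ge m_1$. Inequality (3.3) used only (A), so it still holds, and its second sum is at least $b\alpha$. If $m_1\ge2$, it omits the $b+1$ pairs $\{i,k\}$ with $k\notin T_1$, each of which contributes $\alpha$ to $f(C)$. If $m_1=1$, then $\alpha=0$. In both cases
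$$f(C)-f(i,j)>\left[2b+1-\binom{m_1}2\right]\alpha.$$
If $m_1\le5$, then $\binom{m_1}2\le2m_1\le2b$. This covers $n\le13$. For $n=15$ the only further case is $m_1=6$, $b=7$, where the bracket vanishes.

For the other values of $n$ take the dumbbell with $a=\lfloor n/2\rfloor-1$ and $b=n-2-a$. Let $x=y\to\infty$ and $z\to0$ in (3.1) and (3.2). The depth of $\{i,j\}$ tends to $\big[\binom a2+\binom b2\big]R$, and the largest depth of a cherry tends to $\binom{b+2}2R$. The difference is
$$\left[\binom a2-2b-1\right]R.$$
This is positive if $b=a\ge6$ or $b=a+1\ge8$, that is, if $n=14$ or $n\ge16$. So for suitable finite positive edge lengths, $\{i,j\}$ is strictly deeper than every cherry.

(b) By Lemma 9 only $n=15$ remains. In the counterexample on 14 taxa, replace one leaf by a cherry $\{q,q'\}$ on an edge of length $L$. As $L\to\infty$ we have $f(q,q')\to\binom{13}2R$. Every other pair has a summand which is smaller than $R$ and independent of $L$, coming from a four-taxon set not containing both $q$ and $q'$. So for large $L$, with probability tending to $1$, the algorithm first joins $q$ and $q'$. It then meets the counterexample on 14 taxa. ∎

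The simulations in [5] use five and nine taxa, so they could not reveal this failure.

A *linear criterion* assigns to each unordered pair an affine function $F_{ij}$ of all the quartet probabilities. It is *equivariant* if relabelling the taxa by any permutation $\pi$ turns $F_{ij}$ into $F_{\pi(i)\pi(j)}$.

**Corollary 11.** *An equivariant linear criterion which is maximized only at cherries, on every species tree with $n$ taxa, exists if and only if $n\le13$ or $n=15$. It then equals $\sum_{\{k,l\}}P(ij,kl)$, up to a positive factor and an additive constant.*

*Proof.* By averaging, we may take the coefficients of $F_{ij}$ to be invariant under the stabilizer of $\{i,j\}$. If a four-taxon set contains at most one of $i,j$, its three quartets have the same coefficient and contribute a constant. The other quartets form two orbits, those of the form $(ij,kl)$ and those of the form $(ik,jl)$. The probabilities on each four-taxon set sum to $1$, so
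$$F_{ij}=\lambda\sum_{\{k,l\}}P(ij,kl)+\lambda'.$$
By equivariance, $\lambda$ and $\lambda'$ do not depend on the pair.

The sum has mean $\frac13\binom{n-2}2$ over all pairs, and it exceeds this mean at every cherry. So $\lambda>0$ is necessary, and Theorem 10(a) applies. ∎

### 4.3 The number of genes

A divergent transform has to be made finite at $p=1$. One may hope that a modification which fades as $N$ grows does no harm. The next theorem shows that every monotone modification of this kind fails.

**Theorem 12.** *Let $\varphi$ be a continuous nondecreasing transform with $\varphi(\frac13)=0$ which picks cherries.*

*(a) Suppose that $\varphi$ is flat. Put $\varphi(1)=0$ and give $\varphi(0)$ any negative value. If all internal edges of $S$ have length at least $g$, then $\varphi$-NJ returns $S$ with probability at least $1-\eta$ whenever*
$$N\ge\frac{9}{2(1-e^{-g})^2}\log\frac{3\binom n4}{\eta}.$$

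*(b) Suppose that $\varphi$ is not flat. Let $\varphi_N:[0,1]\to\mathbb R$ be any nondecreasing functions which converge to $\varphi$ pointwise on $(0,1)$. Then there are species trees $S_N$ on which $\varphi_N$-NJ, given $N$ genes, fails with probability tending to $1$. They can be chosen in either of two ways:*

*(i) with 14 taxa and all internal edges of length at least $1$;*

*(ii) with at most $85\log N$ taxa and all internal edges of length exactly $1$.*

*Proof.* (a) Every quartet probability differs from $1/3$ by at least $\frac13(1-e^{-g})$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ all displayed quartets have frequency above $1/3$ and all others have frequency below $1/3$. Then cherries have depth $0$ and all other pairs have negative depth. Averaging over a cherry preserves these inequalities, so every step is correct. This induction is the one used for quartet counts in [3].

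(b) Put $\Lambda=\frac12\log N$ and $\psi_N(t)=\varphi_N(1-\frac23e^{-t})$. Consider a four-taxon set of length $d$, let $r$ be the frequency of its displayed quartet, and put $\hat d=\varphi_0(r)$. The empirical weight of that quartet is $\psi_N(\hat d)$. Except with probability $O(N^{-1/2})$, uniformly in $d$, the following hold.

- (E1) All three frequencies are within $0.02$ of their probabilities.
- (E2) If $d\le\Lambda$, then $|\hat d-d|\le1$.
- (E3) If $d\ge4\Lambda$, then $r=1$.

Indeed, (E1) follows from Chebyshev's inequality. The number of discordant genes is binomial with mean $\frac23Ne^{-d}$. In (E2) this mean is at least $\frac23\sqrt N$, so Chebyshev's inequality puts the number within a factor $2$ of it. In (E3) the mean is below $1/N$. Our trees have $O(\log^4N)$ four-taxon sets, so we may assume (E1)–(E3) for all of them.

(i) Take the dumbbell with $a=b=6$, $z=\delta=1$ and $x=y=4\Lambda$. Put $\mu=\varphi_N(1)$. By Corollary 6 the function $\varphi$ is unbounded above, so $\mu\to\infty$. Since $\frac1{3e}>0.12$, we have
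$$\tilde f(i,j)\ge30\mu+36\varphi_N(0.1)=30\mu-O(1).$$
Every cherry has empirical depth at most $28\mu+38\psi_N(5)=28\mu+O(1)$. So for large $N$ the first step is wrong.

(ii) *Choice of a scale.* We look for the first scale at which the weight levels off. Fix an integer $\nu_0\ge0$ with $\psi(4^{\nu_0})>0$. Let $\nu$ be the least integer $\nu\ge\nu_0$ such that
$$4^{\nu+1}>\Lambda\qquad\text{or}\qquad\psi_N(4^{\nu+1})\le\tfrac54\psi_N(4^\nu).$$
Corollary 5 gives $\psi(4t)\ge4\psi(t)$, so $\nu\to\infty$ with $N$. For large $N$, minimality gives $4^\nu\le\Lambda$ and
$$\psi_N(4^{\nu'})\le(4/5)^{\nu-\nu'}\psi_N(4^\nu)\qquad(\nu_0\le\nu'\le\nu).\tag{4.1}$$
If $4^{\nu+1}\le\Lambda$, put $L=4^\nu+1$ and $\mu=\psi_N(4^\nu)$. Otherwise put $L=\lceil4\Lambda\rceil$ and $\mu=\varphi_N(1)$. In both cases
$$\mu\ge\psi_N(4^\nu)\to\infty,\qquad L\le4^{\nu+2},\qquad L\le2\log N+1.$$

*The tree.* Choose $a=2^h$ with $10L\le a<20L$, so that $h=O(\nu)$. Take the dumbbell with $z=\delta=1$ and $x=y=L$, where $A$ and $B$ are complete binary trees with $a$ leaves. Subdivide each of the two long edges into $L$ unit edges by attaching $L-1$ single leaves. This creates no new cherry. The resulting tree has $2a+2L<42L\le85\log N$ taxa for large $N$.

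We claim that every displayed quartet has empirical weight at most $\frac54\mu$, and at least $\mu$ if its length is at least $L$. If $4^{\nu+1}>\Lambda$, this follows from monotonicity and (E3). If $4^{\nu+1}\le\Lambda$, all lengths are at most $2L+2h\le4^{\nu+1}-1$ for large $N$. The claim then follows from (E2) and the choice of $\nu$.

*The depths.* In $\tilde f(i,j)$, each of the $a(a-1)$ pairs inside $A$ or inside $B$ contributes at least $\mu$. Every other quartet $(ij,kl)$ is displayed or has length $1$. By (E1) it contributes at least $\varphi_N(0.1)$, which is bounded. Hence
$$\tilde f(i,j)\ge(1-o(1))\,a^2\mu.$$

Now take a cherry, say in $A$. At most $1.2a$ taxa lie outside $A$, and their pairs contribute at most $0.72a^2\cdot\frac54\mu=0.9a^2\mu$. A pair which meets $A$ gives a quartet of length at most $2h$. For large $N$ we have $2h+1\le4^{\lceil\nu/2\rceil}$, so by (E2) and (4.1) its weight is at most $(4/5)^{\lfloor\nu/2\rfloor}\mu=o(\mu)$. The cherry therefore has empirical depth at most $(0.9+o(1))a^2\mu$, and again the first step is wrong. ∎

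The bound in (a) has the same order as that for ASTRAL in [12]. On trees with at most $n$ taxa and unit edges it is $O(\log n)$. By (b), a non-flat weight fails on some tree of the same class for every sufficiently large $N\le e^{n/85}$.

**Remark 13** (The choice of $\epsilon$)**.** Theorem 10 covers every fixed $\epsilon>0$, and Theorem 12(b) covers every positive sequence $\epsilon_N\to0$. The latter includes the limiting algorithm $\epsilon\to0$ of [5]. Indeed, for given $N$ there are finitely many data sets on at most $85\log N$ taxa, and each comparison of depths is the sign of a polynomial in $\epsilon$. So the limit agrees with a sufficiently small $\epsilon_N$. This is compatible with Kreidl's consistency theorem for the limit, in which the tree stays fixed as $N$ grows.

## 5 Application to a tree on fourteen taxa

### 5.1 Quartet-NJ can contradict every gene tree

Take the dumbbell with $a=b=6$, $x=y=z=25$ and $\delta=0.1$. Sample $N=10^4$ genes and let $\epsilon=10^{-9}$, one of the values used in [5].

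There are $1001$ four-taxon sets. Except with probability $1001\cdot10^4\cdot\frac23e^{-25}<10^{-4}$, every displayed quartet of length at least $25$ has frequency $1$. Then every gene tree displays the splits of the three long edges. A four-taxon set with at least three taxa in $A$, or at least three in $B$, has length at most $0.4$. Its quartet probabilities are below $0.554$. By Hoeffding's inequality all these frequencies are below $0.59$, except with probability less than $10^{-7}$.

Put $\mu=\varphi_\epsilon(1)>20.3$. We have $\varphi_\epsilon(0)>-0.41$ and $\varphi_\epsilon(0.59)<0.49$. So for any pair $\{q,q'\}$ inside $A$ or inside $B$,
$$\tilde f(i,j)>30\mu-36\cdot0.41>28\mu+38\cdot0.49>\tilde f(q,q').$$
The first pair joined is therefore separated by a long edge. With probability above $0.999$, quartet-NJ returns a tree which contradicts a split displayed by all 10,000 gene trees.

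By Theorem 12(a) with $g=0.1$, the algorithm $\varphi_\flat$-NJ returns the correct tree from the same data with probability above $0.999$.

### 5.2 Common splits under the flat weight

For $\varphi_\flat$ this kind of error is impossible, whether or not the gene trees come from the coalescent. The proof averages over the smaller side of the split, as Mihaescu, Levy and Pachter do for classical neighbor joining [7, Proposition 27].

**Theorem 14.** *For any collection of binary gene trees on $T$, the output of $\varphi_\flat$-NJ displays every split common to all of them.*

*Proof.* Let $A|B$ be such a split, with $2\le a=|A|\le b=|B|$. Every quartet with one pair in $A$ and the other in $B$ has frequency $1$. A pair separated by the split has $(a-1)(b-1)$ quartets of frequency $0$, so its depth is at most $-\frac13(a-1)(b-1)$.

Now average the depth over all pairs in $A$. Summands with $k,l\in B$ vanish. For each pair, the number of other summands is
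$$\binom{a-2}2+(a-2)b\le\tfrac32(a-2)(b-1).$$
They come from four-taxon sets with at least three taxa in $A$, and the three quartets of such a set occur equally often in the average. One of the three has weight $0$, and the other two have weight at least $-\frac13$. So the average depth is at least
$$-\tfrac29\cdot\tfrac32(a-2)(b-1)>-\tfrac13(a-1)(b-1).$$
The algorithm thus joins a pair on one side of the split. Step 3 preserves the frequencies $1$ across the split, and the three frequencies on each four-taxon set still sum to $1$. The argument repeats until one side is a single taxon, and then the split belongs to the output. ∎
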